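# A SHORT PROOF OF THE EXISTENCE OF A STRONG RANK-REVEALING QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a real $m\times n$ matrix with $m\ge n$. Choose $k$ independent columns whose volume no single interchange can increase by more than a factor $f$. Gu and Eisenstat proved that the resulting partial QR factorization estimates every singular value of $M$ to within a factor $\sqrt{1+f^2k(n-k)}$ and has interpolation coefficients bounded by $f$. We prove this theorem, with the same constants, by comparing volumes. One application of the Cauchy–Schwarz inequality produces the constant, and each singular value bound then follows from the rule that volume is base times height. The proof uses no formula for the effect of an interchange, no auxiliary block factorization, and no assumption that $M$ has full rank. We also recover the operation count in exact arithmetic for $f>1$, and carry the argument over to Gaussian elimination with a pivot block of locally maximal volume.

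**Key words.** rank-revealing factorization, maximum volume, Cauchy–Binet formula

**AMS subject classifications.** 65F25, 15A23, 15A18

## 1. Introduction.

Let $M\in\mathbf R^{m\times n}$ with $m\ge n$, and let $1\le k\le\operatorname{rank}M$. Each column permutation $\Pi$ gives a partial QR factorization

$$M\Pi=QR,\qquad R=\begin{pmatrix}A&B\\&C\end{pmatrix},\tag{1}$$

in which $Q$ is orthogonal and the $k\times k$ block $A$ is upper triangular with nonnegative diagonal. The problem is to choose $\Pi$ so that $A$ accounts for the $k$ largest singular values of $M$ and $C$ accounts for the others.

**1.1. RRQR factorizations.** The factorization is a rank-revealing QR (RRQR) factorization, a name introduced by Chan [2], if $\sigma_k(A)$ and $\sigma_1(C)$ are within modest factors of $\sigma_k(M)$ and $\sigma_{k+1}(M)$. The column pivoting of Businger and Golub [1] can miss these values by a factor exponential in $k$. Hong and Pan [9] used determinant maximization to show that a polynomial factor is always attainable.

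**1.2. Strong RRQR factorizations.** Gu and Eisenstat [8] asked for control of all the singular values, and of the coefficients $A^{-1}B$ as well:

$$\sigma_i(M)\le q\,\sigma_i(A),\qquad \sigma_j(C)\le q\,\sigma_{k+j}(M),\qquad |(A^{-1}B)_{i,j}|\le f\tag{2}$$

for $1\le i\le k$ and $1\le j\le n-k$. Their main theorem says that (2) holds with

$$q=\sqrt{1+f^2k(n-k)}\tag{3}$$

whenever $\det A>0$ and no interchange of two columns multiplies $\det A$ by more than $f$. In particular, some $\Pi$ satisfies (2) and (3) with $f=1$.

We give a direct proof of this theorem. The idea is that $1+k(n-k)$ is the number of column sets within one interchange of the chosen set. Suppose that a $k$-dimensional subspace differs from the chosen coordinate subspace in only one direction. Then only these sets occur in the Cauchy–Binet expansion of its image. The hypothesis on column interchanges therefore extends to interchanges of *arbitrary directions*, at the cost of replacing $f$ by $q$. The Courant–Fischer theorem says which directions to interchange.

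**1.3. Overview.** Earlier arguments are discussed in §2. The whole proof is in §3. In §4, which is not needed for existence, we derive the computable form of the hypothesis and the cost of enforcing it. In §5 we treat Gaussian elimination. We do not revisit the rounding-error analysis in [8].

**1.4. Notation.** We write $\|\cdot\|$ for the 2-norm, $\sigma_i(X)$ for the $i$th largest singular value of $X$, and $X_S$ for the columns of $X$ indexed by a set $S$. Note that $\sigma_i(R)=\sigma_i(M)$.

The volume of $X$ is $\operatorname{vol}(X)=\sqrt{\det(X^TX)}$, taken to be $1$ if $X$ has no columns. It is unchanged when $X$ is multiplied on either side by an orthogonal matrix. If $X$ has $k$ columns, then $[X]$ is the vector of its $k\times k$ minors, and $[X]_S$ is the minor in the rows $S$.

We use three textbook facts (see, e.g., [10]).

* **Base times height.** We have $\operatorname{vol}(X,x)=\operatorname{vol}(X)\operatorname{dist}(x,\operatorname{range}X)$. Hence $\operatorname{vol}(X,x)\le\operatorname{vol}(X)\|x\|$, with equality if $X^Tx=0$. In particular, a matrix with unit columns has volume at most $1$.
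* **Cauchy–Binet.** We have $\|[X]\|=\operatorname{vol}(X)$, and $[RY]=\sum_{|S|=k}[Y]_S\,[R_S]$ for $Y\in\mathbf R^{n\times k}$.
* **Courant–Fischer.** Every subspace of $\mathbf R^n$ of dimension $\ell$ contains a unit vector $x$ with $\|Rx\|\le\sigma_\ell(R)$. Every subspace defined by $\ell-1$ linear equations contains a unit vector $x$ with $\|Rx\|\ge\sigma_\ell(R)$.

## 2. Earlier arguments.

The proof in [8, Lem. 3.1 and Thm. 3.2] has three stages.

1. Permuting and retriangularizing $R$ gives a formula for the change in $\det A$ under an interchange, in terms of $A^{-1}B$, the rows of $A^{-1}$, and the columns of $C$.
2. Summing this formula and passing through Frobenius norms bounds $\|A^{-1}B\|^2+\alpha^2$, where $\alpha=\|A^{-1}\|\,\|C\|$.
3. Two block factorizations, scaled by $\alpha$, relate $R$ to block-diagonal matrices, and an inequality for the singular values of a product is applied to each. This stage is written for $M$ of full column rank.

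This is the shortest complete proof that we know of in the literature. One can replace the third stage by applying Weyl's inequality to $R^TR$ and its inverse, but the first two stages remain. Among later treatments, Grigori and Xue [7] quote the theorem. Damle, Glas, Townsend, and Yu [3] prove a closely related statement with the larger constant $\sqrt{1+5kn}$ for $f=1$. The proof in §3 uses none of the three stages.

Several of its ingredients have precedents.

* Bounding coefficients by Cramer's rule is the classical use of a maximal volume; see [5] and [3, §3].
* Hong and Pan [9] and Pan [14] use maximal and locally maximal volumes to bound $\sigma_k(A)$ and $\sigma_1(C)$.
* Goreinov and Tyrtyshnikov [4] bound an entry of a Schur complement by bordering the pivot block with one row and one column. Our bound for $C$ borders with an arbitrary direction.
* The sum of the squared volumes of *all* sets of $k$ columns is known to bound $(\sigma_1\cdots\sigma_k)^2$; see [13, Lem. 2]. Lemma 3.1 is a local form of this inequality.
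* Indyk, Mahabadi, Oveis Gharan, and Rezaei [11, Lem. 4.1] also pass from column interchanges to arbitrary subspaces. They show that a locally maximal set preserves the largest distance of a column from any $(k-1)$-dimensional subspace to within a factor $2k$.

What we have not seen elsewhere is the derivation of all the singular value bounds in (2), with the constant (3), from one volume inequality.

## 3. Existence by comparison of volumes.

Let $K=\{1,\dots,k\}$, and let $S_{ij}$ be $K$ with $i$ replaced by $k+j$. Then $\operatorname{vol}(R_K)=\det A$, and $\operatorname{vol}(R_{S_{ij}})$ is the value that $\det A$ takes after columns $i$ and $k+j$ are interchanged. Thus the hypothesis of the theorem reads

$$\det A>0,\qquad \operatorname{vol}(R_{S_{ij}})\le f\det A\quad(1\le i\le k,\ 1\le j\le n-k).\tag{4}$$

We first extend it to arbitrary directions.

**LEMMA 3.1.** *Assume* (4), *and define $q$ by* (3). *If $Y\in\mathbf R^{n\times k}$ has unit columns and its last $n-k$ rows have rank at most one, then $\operatorname{vol}(RY)\le q\det A$.*

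*Proof.* A minor of $Y$ that uses two of the last $n-k$ rows is zero. So only $K$ and the $k(n-k)$ sets $S_{ij}$ contribute to the Cauchy–Binet formula. Summing over these sets and using the triangle and Cauchy–Schwarz inequalities,

$$\operatorname{vol}(RY)=\Big\|\sum_S[Y]_S[R_S]\Big\|\le\operatorname{vol}(Y)\Big(\sum_S\operatorname{vol}(R_S)^2\Big)^{1/2}\le q\det A.\qquad\square$$

**THEOREM 3.2** (Gu and Eisenstat [8]). *If the factorization* (1) *satisfies* (4), *then it satisfies* (2) *with $q=\sqrt{1+f^2k(n-k)}$.*

*Proof. The bound for $A^{-1}B$.* By Cramer's rule, the minor in the first $k$ rows of $R_{S_{ij}}$ is $\pm(A^{-1}B)_{i,j}\det A$. It is an entry of the vector $[R_{S_{ij}}]$, whose norm is at most $f\det A$.

*The bound for $C$.* Let $\mathcal U$ be the span of the first $j$ right singular vectors of $C$. By Courant–Fischer, $\mathbf R^k\times\mathcal U$ contains a unit vector $x$ with $\|Rx\|\le\sigma_{k+j}(M)$. The last $n-k$ entries of $x$ form a multiple, possibly zero, of a unit vector $y\in\mathcal U$. So $x$ lies in the range of the $n\times(k+1)$ matrix $W=\operatorname{diag}(I_k,y)$, whose columns are orthonormal. Complete $x$ to an orthonormal basis $(Y,x)$ of this range. Lemma 3.1 applies to $Y$, and gives

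$$\det A\;\|Cy\|=\operatorname{vol}(RW)=\operatorname{vol}(RY,Rx)\le q\det A\;\|Rx\|.$$

Hence $\sigma_j(C)\le\|Cy\|\le q\|Rx\|\le q\,\sigma_{k+j}(M)$.

*The bound for $A$.* Let $\mathcal V$ be the span of the last $k-i+1$ right singular vectors of $A$. The condition $R_K^TRx\in\mathcal V$ amounts to $i-1$ linear equations, so by Courant–Fischer it holds for a unit vector $x$ with $\|Rx\|\ge\sigma_i(M)$. Write $R_K^TRx$ as a multiple, possibly zero, of a unit vector $z\in\mathcal V$, and complete $z$ to a $k\times k$ orthogonal matrix $(H,z)$. Then $(R_KH)^TRx=0$. Lemma 3.1 applies to $Y=\left(\binom H0,\,x\right)$, and gives

$$\operatorname{vol}(AH)\,\|Rx\|=\operatorname{vol}(RY)\le q\det A=q\operatorname{vol}(AH,Az)\le q\operatorname{vol}(AH)\,\|Az\|.$$

Since $A$ is nonsingular, $\operatorname{vol}(AH)>0$. Hence $\sigma_i(M)\le\|Rx\|\le q\|Az\|\le q\,\sigma_i(A)$. $\square$

**COROLLARY 3.3.** *For $1\le k\le\operatorname{rank}M$, some permutation $\Pi$ satisfies* (2) *with $f=1$ and $q=\sqrt{1+k(n-k)}$.*

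*Proof.* Put a set of $k$ columns of largest volume first. Then (4) holds with $f=1$. $\square$

*Remark* 1. The constant in Theorem 3.2 cannot be reduced. If $A=I_k$, $C=0$, and every entry of $B$ equals $f$, then (4) holds and $\sigma_1(M)=q\,\sigma_1(A)$.

## 4. Computing the factorization.

The results of this section are due to Gu and Eisenstat [8]. We include proofs so that the constructive form of their theorem is also covered. The following is their Algorithm 5, with the determinant itself as the test for an interchange. Its parameters are $f\ge1$ and $\delta>0$.

**ALGORITHM 1.** Greedy growth with interchanges.

> $k:=0$; $C:=M$;
> **while** some column of $C$ has norm at least $\delta$ **do**
> &emsp;Move the column of $R$ that contains a longest column of $C$ to position $k+1$;
> &emsp;Set $k:=k+1$ and restore the form (1);
> &emsp;**while** $\operatorname{vol}(R_{S_{ij}})>f\det A$ for some $i$ and $j$ **do**
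> &emsp;&emsp;Interchange columns $i$ and $k+j$ and restore the form (1);
> &emsp;**endwhile**;
> **endwhile**;

The inner loop strictly increases $\det A$, so it visits no set of columns twice, and it ends with (4) satisfied. If the final $k$ is positive, the output therefore satisfies (2) and (3), as well as $\|C\|\le\sqrt{n-k}\,\delta$. To prescribe $k\le\operatorname{rank}M$ instead of $\delta$, run the outer loop exactly $k$ times.

**4.1. Testing for an interchange.** The formula that we avoided in §3 is useful for evaluating the test. It can be read off from the minors.

**LEMMA 4.1.** *If $\det A>0$, then*

$$\left(\frac{\operatorname{vol}(R_{S_{ij}})}{\det A}\right)^2=(A^{-1}B)_{i,j}^2+\|e_i^TA^{-1}\|^2\,\|Ce_j\|^2.\tag{5}$$

*Proof.* Only one column of $R_{S_{ij}}$ can be nonzero below row $k$, so a minor that uses two such rows vanishes. The minor that uses none is $\pm(A^{-1}B)_{i,j}\det A$. The minor that uses row $k+s$ and omits row $l\le k$ is, up to sign, $C_{s,j}$ times the $(l,i)$ cofactor of $A$. It therefore equals $\pm C_{s,j}(A^{-1})_{i,l}\det A$. Now add the squares. $\square$

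The maximum of the right-hand side of (5) is called $\rho(R,k)^2$ in [8]. So (4) is equivalent to $\rho(R,k)\le f$, and Theorem 3.2 also gives [8, Thm. 3.2] in its original wording.

**4.2. Efficiency.** The count of interchanges below follows [8, §4.4]. For the cost of a step we use Greville's update of the pseudoinverse [6].

**THEOREM 4.2.** *Let $f>1$, and suppose that Algorithm* 1 *returns $k\ge1$. In exact arithmetic it makes at most $k\log_f\sqrt n$ interchanges. It can be carried out in $O(mnk(1+\log_fn))$ operations, with $Q$ returned as a product of reflections.*

*Proof.* When $A$ has order $l-1$, replacing $C$ by zero leaves a matrix of rank $l-1$, so $\|C\|\ge\sigma_l(M)$. The $l$th greedy step therefore multiplies $\det A$ by at least $\sigma_l(M)/\sqrt n$. If there are $t$ interchanges in all, then

$$f^t\,n^{-k/2}\prod_{l=1}^k\sigma_l(M)\le\det A\le\prod_{l=1}^k\sigma_l(M),$$

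where the second inequality holds because $A$ is a submatrix of $R$. Thus $t\le k\log_f\sqrt n$.

It remains to perform each step in $O(mn)$ operations. For the current set $S$ of columns of $M$, store

$$P=M_S^+,\qquad T=PM,\qquad Z=M-M_ST$$

in place of (1). The entries of $A^{-1}B$ are entries of $T$, the row norms of $A^{-1}$ are those of $P$, and the column norms of $C$ are those of $Z$ outside $S$. By (5), both loop tests cost $O(mn)$.

To append column $l$, put $u=Te_l$ and $p=Ze_l/\|Ze_l\|^2$. The new arrays are

$$P'=\begin{pmatrix}P-up^T\\p^T\end{pmatrix},\qquad T'=\begin{pmatrix}T-u(p^TM)\\p^TM\end{pmatrix},\qquad Z'=Z-\frac{p\,(p^TM)}{\|p\|^2}.\tag{6}$$

Indeed, $p^TM_S=0$ and $p^TMe_l=1$, so $P'$ is a left inverse of $(M_S,Me_l)$. Its rows lie in the range of that matrix, so it is the pseudoinverse. The other two formulas follow by multiplication.

To delete a column, order it last and solve (6) for $P$, $T$, and $Z$. Here $p^T$ is the last row of $P'$. Since $Pp=0$, the other rows give $u=-(P-up^T)p/\|p\|^2$.

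Each of these updates costs $O(mn)$. An interchange is a deletion followed by an addition, and $Ze_l\ne0$ at every addition because the new volume is positive. At the end, $k$ Householder steps produce (1) in $O(mnk)$ operations. $\square$

When $f$ is a fixed positive power of $n$, the cost is $O(mnk)$. For general $f>1$, first reducing $M$ to an $n\times n$ triangular matrix gives the bound $O((m+n\log_fn)n^2)$ stated in [8]. We make no claim about the behavior of (6) in floating-point arithmetic.

## 5. An extension.

The argument of §3 also allows rows to be interchanged. Write

$$M=\begin{pmatrix}A&B\\D&F\end{pmatrix},\qquad C=F-DA^{-1}B,\qquad N=\big(1+k(m-k)\big)\big(1+k(n-k)\big),$$

where $A$ is now any nonsingular $k\times k$ leading block.

**THEOREM 5.1.** *Let $f\ge1$. Suppose that every $k\times k$ submatrix of $M$ obtained from $A$ by exchanging at most one row and at most one column has determinant at most $f|\det A|$ in absolute value. Put $\hat q=\sqrt{1+f^2(N-1)}$. Then*

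$$\sigma_i(M)\le\hat q\,\sigma_i(A)\quad(1\le i\le k),\qquad\sigma_j(C)\le\hat q\,\sigma_{k+j}(M)\quad(1\le j\le n-k).$$

*Proof.* Let $X\in\mathbf R^{m\times k}$ and $Y\in\mathbf R^{n\times k}$ have unit columns, and suppose that in each of them the rows below the $k$th have rank at most one. In the expansion $\det(X^TMY)=\sum_{I,S}[X]_I[Y]_S\det M_{I,S}$, only the $N$ submatrices in the hypothesis contribute, and one of these is $A$. By Cauchy–Schwarz,

$$|\det(X^TMY)|\le\hat q\,|\det A|.\tag{7}$$

For the first bound, choose $x$, $z$, $H$, and $Y$ as in the bound for $A$ in Theorem 3.2, with $M$ in place of $R$. Then $\|Mx\|\ge\sigma_i(M)>0$. Let the columns of $G$ be an orthonormal basis of the range of $AH$, and take $X=\left(\binom G0,\,Mx/\|Mx\|\right)$. The matrix $X^TMY$ is block upper triangular, with diagonal blocks $G^TAH$ and $\|Mx\|$. So (7) gives

$$\operatorname{vol}(AH)\,\|Mx\|\le\hat q\,|\det A|\le\hat q\operatorname{vol}(AH)\,\|Az\|,$$

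and we conclude as before.

For the second bound, we may assume that $\sigma_j(C)>0$. Choose $x$, $y$, $W$, and $Y$ as in the bound for $C$ in Theorem 3.2, again with $M$ in place of $R$. Put $U=\operatorname{diag}(I_k,Cy/\|Cy\|)$. The Schur complement of $A$ in $U^TMW$ is $\|Cy\|$, so

$$|\det A|\,\|Cy\|=\operatorname{vol}(U^TMW)=\operatorname{vol}(U^TMY,U^TMx)\le\operatorname{vol}(U^TMY)\,\|Mx\|.$$

In particular, $U^TMY$ has rank $k$. Let the columns of $G$ be an orthonormal basis of its range. Then (7) with $X=UG$ gives $\operatorname{vol}(U^TMY)\le\hat q\,|\det A|$. Hence $\sigma_j(C)\le\|Cy\|\le\hat q\,\|Mx\|\le\hat q\,\sigma_{k+j}(M)$. $\square$

For $f=1$ the constant is $\sqrt N$. The corresponding bounds in [3, eqs. (3.3) and (3.4)], which are derived from the work of Miranian and Gu [12], have the constant $\sqrt N+2k\sqrt{(m-k)(n-k)}$. For the single quantity $\|C\|$, we recall bounds of a similar product form in Osinsky's work on cross approximation, and we claim no novelty for that case.

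The constant $\sqrt N$ is attained. Take $M=\binom{I_k}{J_1}(I_k,J_2)$, where $J_1$ and $J_2$ are matrices of ones. Every $k\times k$ minor of $M$ is $0$ or $\pm1$, the pivot block is $A=I_k$, and $\sigma_1(M)=\sqrt N$.
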